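# A Randomized ε-Proximal Point Algorithm for DC Functions, with Optimal Approximation Ratios for Norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a proximal point algorithm for a DC function $g-h$ on $\mathbb R^n$ in which $\epsilon$-subgradients and $\epsilon$-proximal points are drawn at random. If $g-h$ is bounded below, then with high probability the output satisfies the $\epsilon$-subdifferential condition for global optimality, above a prescribed tolerance and up to a dilation. The dilation depends on the number of draws and on bounds for finite second differences of $g$ and $h^*$. No differentiability, symmetry or homogeneity is required.

As an application we determine, up to absolute constants, the best approximation ratio for maximizing one norm over the unit ball of another in the oracle model. The result holds for all moduli of smoothness and convexity, and for every budget $Q$ between a fixed power of $n$ and $e^n$. For a $p$-smooth ball and a $q$-convex objective the ratio is of order $(n/\log Q)^{1/p-1/q}$. The algorithm attains it without knowing the moduli.

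*Key words:* DC function, Proximal point algorithm, $\epsilon$-subgradient, Global optimality, Concave programming, Oracle complexity.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)=g(x)-h(x), \tag{1.1}$$

where $n\ge2$ and $g,h:\mathbb R^n\to\mathbb R$ are convex. Let $|\cdot|$ be the Euclidean norm and $g^*$ the conjugate of $g$. Put

$$F_g(x,w)=g(x)+g^*(w)-\langle x,w\rangle\ge0,\qquad \partial_\epsilon g(x)=\{w: F_g(x,w)\le\epsilon\},$$

and likewise for $h$. We assume throughout that $g$ and $h$ grow superlinearly, so that $g^*$ and $h^*$ are also finite and superlinear. Adding the proximal term $|x|^2/(2c)$ to both components ensures this and leaves $f$ unchanged.

With that term absorbed into $g$ and $h$, the proximal point algorithm of Sun, Sampaio and Candido [20] reads

$$w_k\in\partial h(x_k),\qquad x_{k+1}\in\partial g^*(w_k). \tag{1.2}$$

They regard the necessary condition $\partial h(x)\subset\partial g(x)$ as too difficult to reach and aim at critical points instead. Their approximate algorithm allows $\epsilon$-subgradients in both steps and aims at $\epsilon$-critical points, defined by

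$$\partial_\epsilon g(x)\cap\partial_\epsilon h(x)\ne\emptyset. \tag{1.3}$$

They also apply the method to concave programming and observe that it contains the power method. The power method finds a global solution from a random start, whereas (1.3) says nothing about global quality. What is missing from (1.3) is known exactly.

**Proposition 1.1** (Hiriart-Urruty [10]). *A point $x$ is a global minimizer of $f$ if and only if $\partial_\epsilon h(x)\subset\partial_\epsilon g(x)$ for every $\epsilon>0$.*

For $\bar w\in\partial h(\bar x)$ and $\alpha>0$, consider the condition

$$\bar w+\alpha^{-1}\big(\partial_\epsilon h(\bar x)-\bar w\big)\subset\partial_\epsilon g(\bar x). \tag{1.4}$$

For $\alpha=1$ this is the inclusion of Proposition 1.1. As $\alpha\to\infty$ it reduces to $\bar w\in\partial_\epsilon g(\bar x)$, which gives only (1.3). We ask how small $\alpha$ can be made by using the freedom in the choice of $\epsilon$-subgradients.

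Let $1\le\ell\le n$. Suppose that, on the relevant $\epsilon$-subdifferentials, steps of relative length $s$ for $g$ and $t$ for $h^*$ produce second differences of at most $\epsilon\ell/n$ (Definition 3.1). We show that if (1.4) fails for

$$\alpha=10^4\,\frac{\ell}{n\,s\,t}, \tag{1.5}$$

then one proximal step and $O(e^\ell n\log(2/t))$ random draws lower $f$ by $\epsilon/20$ with high probability. When $f$ is bounded below, repetition gives (1.4), with twice this $\alpha$, at all levels $\epsilon\ge\epsilon_0$ simultaneously (Theorem 3.5).

Our main application is the concave program

$$R=\max\{\|x\|_Y:\ \|x\|_X\le1\}, \tag{1.6}$$

where both norms are given by oracles. Here (1.5) is, up to an absolute constant, the best approximation ratio of any randomized method with a comparable budget (Theorem 6.2). In particular, let $X$ be smooth of power type $p$ and $Y$ convex of power type $q$, where $1\le p\le2\le q\le\infty$. Then the best ratio with polynomially many oracle calls is

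$$\Theta\big((n/\log n)^{1/p-1/q}\big). \tag{1.7}$$

Later work on (1.2) concerns convergence of the iterates [3], rates of approach to criticality [1], and directional stationarity [8, 13, 19]. These are local properties. For $(p,q)\neq(2,2)$, even a local maximizer of (1.6) can be arbitrarily poor (Section 5).

Some corners of (1.7) are known.

- For two arbitrary norms ($p=1$, $q=\infty$), the ratio $O(n/\log n)$ follows from Naszódi [17]. Eisenbrand, Rothvoss, Russo and Skorupinski [7] recently proved it optimal.
- For arbitrary $X$ and Euclidean $Y$, the ratio $\Theta(\sqrt{n/\log n})$ is due to Brieden et al. [6].
- For $p=q=2$, a dimension-free ratio is to be expected from a comparison of Hessians at a local maximizer. Convex relaxations give such ratios for $\ell_r$ norms [18], and for spaces of bounded type 2 given an additional oracle [5]. It is also shown in [5] that bounded type alone is insufficient.

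The contribution here is the whole range between these corners, including moduli that are not powers, and the extension to nonhomogeneous DC functions.

Our random step is a two-block Gibbs sampler, akin to the proximal samplers of [9, 12]. The idea of obtaining optimization guarantees from a Markov chain that need not mix appears in [15, 21]. Our lower bound refines the hidden-direction constructions of [6, 7]. The main new tool is a spectral estimate based on finite second differences (Lemma 3.3).

Section 2 describes the method and Section 3 proves its global properties. Section 4 estimates $s$ and $t$ for norms and polynomials. Section 5 contains the lower bound, and Section 6 the applications.

## 2. A Randomized Descent Method for DC Functions

We begin with two elementary lemmas. The first measures the progress of an exact step.

**Lemma 2.1.** *If $\bar w\in\partial h(\bar x)$ and $x^+\in\partial g^*(\bar w)$, then $f(x^+)\le f(\bar x)-F_g(\bar x,\bar w)$.*

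*Proof.* Subtract $h(x^+)\ge h(\bar x)+\langle\bar w,x^+-\bar x\rangle$ from $g(x^+)=\langle x^+,\bar w\rangle-g^*(\bar w)$. ∎

The second is a standard property of log-concave laws (compare [11]).

**Lemma 2.2.** *Let $V$ be continuous and convex on a convex body $K\subset\mathbb R^n$ containing $0$. If $\xi$ has density proportional to $e^{-V}$ on $K$, then*

$$\mathbb P\{V(\xi)>V(0)+10n\}\le 1/100 .$$

*Proof.* By convexity,

$$\int_K e^{-(V(x)+V(0))/2}dx\le\int_Ke^{-V(x/2)}dx\le2^n\int_Ke^{-V(x)}dx .$$

Thus $\mathbb E\,e^{(V(\xi)-V(0))/2}\le2^n$. Markov's inequality gives the bound $(2e^{-5})^n\le1/100$. ∎

Fix $\beta=1/20$. Given $\epsilon>0$ and a pair $(\bar x,\bar w)$ with

$$\bar w\in\partial h(\bar x),\qquad F_g(\bar x,\bar w)\le\beta\epsilon, \tag{2.1}$$

put $\tau=\epsilon/(200n)$. A *trial of length $N$ at level $\epsilon$* starts from $w_{-1}=\bar w$. For $k=0,\dots,N$ it draws

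$$x_k\in\partial_\epsilon g^*(\bar w)\quad\text{with density}\ \propto\ \exp\Big(-\frac{g(x)-\langle x,\ \bar w+\beta(w_{k-1}-\bar w)\rangle}{\tau}\Big),$$

$$w_k\in\partial_\epsilon h(\bar x)\quad\text{with density}\ \propto\ \exp\Big(-\frac{h^*(w)-\langle \bar x+\beta(x_k-\bar x),\ w\rangle}{\tau}\Big).$$

By (2.1), the two sets are convex bodies containing $\bar x$ and $\bar w$, respectively, in their interiors. The trial *succeeds* if $f(x_k)\le f(\bar x)-\beta\epsilon$ for some $k$.

**Algorithm 2.3** (Randomized $\epsilon$-Proximal Point Algorithm).

*Step 1.* Choose a starting point $\bar x$, an integer $N$, and numbers $0<\epsilon_0\le\Delta$ with $f(\bar x)-\inf f\le\Delta$.

*Step 2.* Compute $\bar w\in\partial h(\bar x)$ and $x^+\in\partial g^*(\bar w)$. If $f(x^+)\le f(\bar x)-\beta\epsilon_0$, replace $\bar x$ by $x^+$ and repeat Step 2.

*Step 3.* For $j=0,1,\dots$ with $2^j\epsilon_0\le20\Delta$, run a trial of length $N$ at level $2^j\epsilon_0$. At the first success, replace $\bar x$ by the point found and return to Step 2.

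*Step 4.* If all these trials fail, output $(\bar x,\bar w)$.

**Remarks.**

1. Step 2 is the iteration (1.2). By Lemma 2.1, condition (2.1) holds for every $\epsilon\ge\epsilon_0$ whenever Step 3 is entered.
2. A trial draws $\epsilon$-solutions of the proximal subproblem and $\epsilon$-subgradients of $h$. It is a random version of the approximate iteration of [20], damped towards $(\bar x,\bar w)$.
3. Each draw is from a log-concave density, so the convexity of each component is still used separately. The cost of a draw is discussed in Section 6.1.

## 3. Global Properties of the Algorithm

Write $\delta_y\phi(x)=\phi(x+y)+\phi(x-y)-2\phi(x)$. This quantity is unchanged when an affine function is added to $\phi$. For convex $\phi$,

$$\delta_{\theta y}\phi(x)\le\theta\,\delta_y\phi(x),\qquad0\le\theta\le1. \tag{3.1}$$

**Definition 3.1.** Let $u,s,t\in(0,1]$. The pair $(\bar x,\bar w)$ is *$(u,s,t)$-smooth at level $\epsilon$* if

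$$\delta_{s(x'-\bar x)}\,g(x)\le u\epsilon\quad\text{and}\quad\delta_{t(w'-\bar w)}\,h^*(w)\le u\epsilon$$

for all $x,x'\in\partial_\epsilon g^*(\bar w)$ and all $w,w'\in\partial_\epsilon h(\bar x)$.

We first analyze one trial under the following hypothesis.

**(H)** *Condition (2.1) holds, $1\le\ell\le n$, the pair $(\bar x,\bar w)$ is $(\ell/n,s,t)$-smooth at level $\epsilon$, and (1.4) fails for $\alpha=10^4\ell/(nst)$.*

We move the pair to the origin by setting

$$G(x)=F_g(\bar x+x,\bar w),\quad H(w)=F_h(\bar x,\bar w+w),\quad A=\{G\le\epsilon\},\quad B=\{H\le\epsilon\}.$$

Then $G,H\ge0$, $G(0)\le\beta\epsilon$ and $H(0)=0$. Since $H^*(x)=h(\bar x+x)-h(\bar x)-\langle\bar w,x\rangle$, we have

$$f(\bar x+x)-f(\bar x)=G(x)-G(0)-H^*(x).$$

Let $U=\{x\in A: f(\bar x+x)>f(\bar x)-\beta\epsilon\}$ be the set of unsuccessful draws. On $U$ we have $H^*\le(1+\beta)\epsilon$, and therefore

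$$\langle x,w\rangle\le H^*(x)+H(w)\le3\epsilon\qquad(x\in U,\ w\in B). \tag{3.2}$$

In these coordinates the trial draws alternately from the two conditional laws of the finite measure with density

$$\pi(x,w)=\mathbf 1_A(x)\,\mathbf 1_B(w)\exp\Big(-\frac{G(x)+H(w)-\beta\langle x,w\rangle}{\tau}\Big).$$

The failure of (1.4) provides a direction along which the second differences of $\log\pi$ are positive.

**Lemma 3.2.** *Under (H) there are $y,z\in\mathbb R^n$ with*

$$\delta_yG\le\ell\tau\ \text{ on }A,\qquad\delta_zH\le\ell\tau\ \text{ on }B,\qquad\beta\langle y,z\rangle\ge2\ell\tau. \tag{3.3}$$

*Proof.* Since (1.4) fails, there are $b\in B$ and $x\in\mathbb R^n$ such that

$$\langle x,b\rangle>\alpha\big(G(x)-G(0)+\epsilon\big).$$

Put $a=x$ if $G(x)\le\epsilon$, and $a=\frac{\epsilon-G(0)}{G(x)-G(0)}\,x$ otherwise. In both cases $a\in A$ and $\langle a,b\rangle>\alpha(\epsilon-G(0))\ge0.95\,\alpha\epsilon$.

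Take $y=sa/200$ and $z=tb/200$. The first two inequalities follow from Definition 3.1 and (3.1). Finally,

$$\beta\langle y,z\rangle\ge\frac{9500\,\ell\epsilon}{20\cdot200^2\,n}\ge2\ell\tau .\qquad∎$$

The algorithm does not know $y$ or $z$. The next lemma shows that their existence is enough to force it out of $U$. In the lemma and its proof, $\|\cdot\|$ is the norm of $L^2(\pi)$, and functions on $A$ are extended by zero.

**Lemma 3.3.** *Assume (H). Let $\varphi=\varphi(x)$ vanish outside $U$, let $\psi=\psi(w)$, and suppose $\|\varphi\|=\|\psi\|=1$. Then*

$$\iint\varphi\,\psi\,\pi\le1-\frac{e^{-\ell}}{6400}.$$

*Proof.* Suppose not. Then $d=\|\varphi-\psi\|$ satisfies $d^2<e^{-\ell}/3200$, and in particular $d<1/50$. Take $y,z$ from Lemma 3.2. Since $G,H\ge0$ and $\ell\tau\le\epsilon/200$, (3.3) gives

$$G(x)\le\epsilon/4\ \Rightarrow\ x\pm y\in A,\qquad H(w)\le\epsilon/4\ \Rightarrow\ w\pm z\in B. \tag{3.4}$$

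*(i) A set carrying most of the mass.* Consider the following subsets of $A\times B$:

$$E_1=\{x\notin U\},\qquad E_2=\{x\in U,\ G(x)>\epsilon/4\},\qquad E_3=\{x\in U,\ H(w)>\epsilon/4\},$$

$$E_\pm=\{G(x)\le\epsilon/4,\ \ \pi(x,w)>32e^\ell\,\pi(x\pm y,w)\}.$$

As $\varphi=0$ on $E_1$, we have $\|\psi\mathbf 1_{E_1}\|\le d$.

On $E_2$, (3.2) gives $G(x)-\beta\langle x,w\rangle>\epsilon/10\ge G(0)+10n\tau$. By Lemma 2.2, the conditional probability of $E_2$ given any $w$ is at most $1/100$. Hence $\|\psi\mathbf 1_{E_2}\|\le1/10$.

In the same way, the conditional probability of $E_3$ given any $x$ is at most $1/100$. Hence $\|\varphi\mathbf 1_{E_3}\|\le1/10$ and $\|\psi\mathbf 1_{E_3}\|\le1/10+d$.

If $G(x)\le\epsilon/4$, then (3.3) and (3.4) give

$$\pi(x+y,w)\,\pi(x-y,w)\ge e^{-\ell}\pi(x,w)^2.$$

On $E_\pm$ it follows that $\pi(x,w)\le\pi(x\mp y,w)/32$. Multiplying by $\psi(w)^2$ and integrating yields $\|\psi\mathbf 1_{E_\pm}\|^2\le1/32$.

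Let $\Omega$ be the complement of these five sets in $A\times B$. We have shown that

$$\|\psi\mathbf 1_\Omega\|^2\ge1-0.02^2-0.1^2-0.12^2-\tfrac1{16}>0.9 .$$

*(ii) A lower bound.* Put $\varphi_\pm(x)=\varphi(x\pm y)$. Since $\Omega$ is disjoint from $E_\pm$,

$$\|(\varphi_\pm-\psi)\mathbf 1_\Omega\|^2\le32e^\ell\iint\big(\varphi(x\pm y)-\psi(w)\big)^2\pi(x\pm y,w)\,dx\,dw=32e^\ell d^2\le\frac1{100}.$$

Writing $\varphi_\pm=\psi+(\varphi_\pm-\psi)$ and using the Cauchy–Schwarz inequality, we get

$$\iint_\Omega\varphi_+\varphi_-\,\pi\ge0.9-0.2-0.01=0.69. \tag{3.5}$$

*(iii) An upper bound.* By (3.3), the second difference of $G(x)+H(w)-\beta\langle x,w\rangle$ along $(y,z)$ is at most $2\ell\tau-4\ell\tau$. Together with (3.4), this gives on $\Omega$

$$\pi(x,w)\le e^{-\ell}\sqrt{\pi(x+y,w+z)\,\pi(x-y,w-z)} .$$

The Cauchy–Schwarz inequality and the translation invariance of Lebesgue measure now give

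$$\iint_\Omega|\varphi_+\varphi_-|\,\pi\le e^{-\ell}\|\varphi\|^2\le e^{-1}.$$

This contradicts (3.5). ∎

**Theorem 3.4.** *Under (H), a trial of length $N$ fails with probability at most*

$$\exp\Big(215\,n+\frac n2\log\frac1t-\frac{Ne^{-\ell}}{3200}\Big).$$

*Proof.* Let $m(x)=\int\pi(x,w)\,dw$, and let $P$ map $\varphi\in L^2(m)$ to its conditional expectation given $w$. The chain $(x_k)$ has transition operator $P^*P$. By Lemma 3.3, the operator $T=\mathbf 1_UP^*P\,\mathbf 1_U$ on $L^2(m)$ has norm at most $(1-e^{-\ell}/6400)^2$. If $\mu$ is the density of the first draw, the probability of failure is

$$\int\mu\;T^N\mathbf 1_U\,dx\le e^{-Ne^{-\ell}/3200}\Big(\int_A\frac{\mu^2}m\Big)^{1/2}\Big(\int_Um\Big)^{1/2}. \tag{3.6}$$

We estimate the last two factors. For $b\in B$, Definition 3.1 gives $H(tb)+H(-tb)\le\epsilon$. Hence the symmetric body $B_0=B\cap(-B)$ contains $tB$. By Jensen's inequality on $B_0$, for $x\in A$,

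$$m(x)\ge e^{-G(x)/\tau}e^{-200n}\int_{B_0}e^{\beta\langle x,w\rangle/\tau}dw\ge e^{-G(x)/\tau}e^{-200n}\,t^n\operatorname{vol}B .$$

Also $\mu(x)\le e^{-G(x)/\tau}e^{200n}/\operatorname{vol}A$. Since $\int\mu=1$,

$$\int_A\frac{\mu^2}m\le\frac{e^{400n}}{t^n\operatorname{vol}A\,\operatorname{vol}B}.$$

Finally, (3.2) gives $\int_Um\le e^{30n}\operatorname{vol}A\,\operatorname{vol}B$. Substitution in (3.6) proves the theorem. ∎

We can now describe the output of the whole algorithm.

**Theorem 3.5.** *Let $f$ be bounded below, $1\le\ell\le n$, $s,t,\eta\in(0,1]$, and*

$$N\ge3200\,e^\ell\Big(215n+n\log\frac1t+\log\frac{40\Delta}{\eta\epsilon_0}\Big),\qquad\alpha=2\cdot10^4\,\frac{\ell}{nst}.$$

*Algorithm 2.3 stops at an $\epsilon_0$-critical point after at most $1+20\Delta/\epsilon_0$ proximal steps and $40\Delta/\epsilon_0$ trials.*

*With probability at least $1-\eta$ the following holds. If the output $(\bar x,\bar w)$ is $(\ell/n,s,t)$-smooth at all levels $\epsilon\ge\epsilon_0$, then it satisfies (1.4) for all $\epsilon\ge\epsilon_0$, and*

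$$g(\bar x+y)-g(\bar x)-\langle\bar w,y\rangle\ \ge\ h\Big(\bar x+\frac y\alpha\Big)-h(\bar x)-\Big\langle\bar w,\frac y\alpha\Big\rangle-\epsilon_0\qquad\forall y\in\mathbb R^n. \tag{3.7}$$

With $\alpha=1$, inequality (3.7) would say that $\bar x$ is a global $\epsilon_0$-minimizer.

*Proof.* Every move lowers $f$ by at least $\beta\epsilon_0$, which bounds the number of proximal steps. A visit to Step 3 that succeeds at index $j$ uses $j+1\le2^j$ trials and lowers $f$ by at least $2^j\beta\epsilon_0$. These visits use at most $20\Delta/\epsilon_0$ trials in total, and the last visit uses at most as many. The output is $\epsilon_0$-critical by (2.1).

Call a trial bad if (H) holds at its start and it fails. By Theorem 3.4, the conditional probability that a given trial is bad is at most $\eta\epsilon_0/(40\Delta)$. So with probability at least $1-\eta$ no trial is bad. Assume this, and assume that the output is smooth as stated.

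Then (1.4) holds with factor $\alpha/2$ at every level $2^j\epsilon_0\le20\Delta$. At a level above $20\Delta$ no trial can succeed, whatever its length. Theorem 3.4 with $N\to\infty$ shows that (1.4) holds with factor $\alpha/2$ at these levels too.

Now let $\epsilon'\le\epsilon\le2\epsilon'$ with $\epsilon'=2^j\epsilon_0$, and let $w\in\partial_\epsilon h(\bar x)$. Then $(w+\bar w)/2\in\partial_{\epsilon'}h(\bar x)$. Hence $\bar w+(w-\bar w)/\alpha\in\partial_{\epsilon'}g(\bar x)\subset\partial_\epsilon g(\bar x)$, which is (1.4).

Finally, take any $b\in\mathbb R^n$ and apply (1.4) with $\epsilon=\epsilon_0+H(b)$. This shows that the left side of (3.7) is at least $\langle b,y/\alpha\rangle-H(b)-\epsilon_0$. The supremum over $b$ is $H^*(y/\alpha)-\epsilon_0$, which is the right side. ∎

## 4. Smoothness on the ε-Subdifferentials

We now estimate $s$ and $t$ for two classes of functions.

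**(1) Squared norms.** Call $\omega:(0,1]\to(0,\infty)$ a *modulus* if

$$\omega(r)/r\ \text{ is nondecreasing},\qquad\omega(r)/r^2\ \text{ is nonincreasing},\qquad2r^2\le\omega(r)\le6r .$$

A modulus is continuous and strictly increasing, and $u/6\le\omega^{-1}(u)\le\sqrt{u/2}$ for $0<u\le1$. For a norm $X$ put

$$\omega_X(r)=\sup\big\{\|x+y\|_X^2+\|x-y\|_X^2-2\|x\|_X^2:\ \|x\|_X\le1,\ \|y\|_X\le r\big\}.$$

This is a variant of the usual modulus of smoothness

$$\rho_X(r)=\sup\big\{\tfrac12(\|x+y\|_X+\|x-y\|_X)-1:\ \|x\|_X=1,\ \|y\|_X=r\big\}.$$

We measure the convexity of $Y$ by the smoothness of its dual norm $Y^*$.

**Lemma 4.1.**

*(a) The function $\omega_X$ is a modulus.*

*(b) We have $\rho_X\le\omega_X/4$. If $1\le p\le2$ and $\rho_X(r)\le Lr^p$ on $(0,1]$, then $\omega_X(r)\le6(L+1)r^p$.*

*(c) Let $g=\frac{\lambda^2}2\|\cdot\|_X^2$ and $h=\frac12\|\cdot\|_Y^2$, with $\lambda>0$. For $0<u\le1$, the pair $(0,0)$ is $(u,\omega_X^{-1}(u),\omega_{Y^*}^{-1}(u))$-smooth at every level. It satisfies (1.4) if and only if $R\le\alpha\lambda$, where $R$ is given by (1.6).*

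*Proof.* (a) The first monotonicity follows from (3.1). The second holds because $\omega_X(r)/r^2$ is the same supremum taken over $\|x\|_X\le1/r$ and $\|y\|_X\le1$. The two bounds follow by taking $x=0$ and from the triangle inequality.

(b) We drop the subscript and put $a=(\|x+y\|+\|x-y\|)/2\ge\|x\|$. The expression defining $\omega_X$ lies between $2(a^2-\|x\|^2)$ and $2(a^2-\|x\|^2)+2\|y\|^2$. Taking $\|x\|=1$ gives the first claim. If $0<\|y\|\le\|x\|\le1$, then

$$a^2-\|x\|^2\le3\|x\|^2\rho_X(\|y\|/\|x\|)\le3L\|y\|^p.$$

If $\|x\|<\|y\|$, the expression is at most $6\|y\|^2$. This gives the second claim.

(c) The sets $\partial_\epsilon g^*(0)$ and $\partial_\epsilon h(0)$ are the balls of radius $\sqrt{2\epsilon}/\lambda$ in $X$ and $\sqrt{2\epsilon}$ in $Y^*$. So the second differences in Definition 3.1 are at most $\epsilon\,\omega_X(s)$ and $\epsilon\,\omega_{Y^*}(t)$. The set $\partial_\epsilon g(0)$ is the ball of radius $\lambda\sqrt{2\epsilon}$ in $X^*$. Hence (1.4) says that $\|\cdot\|_{X^*}\le\alpha\lambda\|\cdot\|_{Y^*}$, which by duality means $R\le\alpha\lambda$. ∎

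**(2) Convex polynomials.** Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

**Theorem 4.2.** *Let $g,h$ be strongly convex polynomials of degree at most $d$, and let $0<u\le1$. Every pair satisfying (2.1) is $(u,\ c_du^{1/2},\ c_du^{1-1/d})$-smooth at level $\epsilon$.*

*Proof.* Let $x,x'\in\partial_\epsilon g^*(\bar w)$. The polynomial

$$\Phi(a,b)=F_g\big(\bar x+a(x-\bar x)+b(x'-\bar x),\ \bar w\big)$$

takes values in $[0,\epsilon]$ on the triangle $a,b\ge0$, $a+b\le1$. Its coefficients are therefore bounded by $C_d\epsilon$. Hence $\Phi(1,s)+\Phi(1,-s)-2\Phi(1,0)\le C_ds^2\epsilon$ for $s\le1$, which gives the value of $s$.

To treat $h^*$, let $w,w'\in\partial_\epsilon h(\bar x)$, and put $z=w'-\bar w$, $x=\nabla h^*(w)$ and $D(y)=F_h(x+y,w)$. The polynomial $r\mapsto D(ry)$ is convex, nonnegative and zero at $0$, so it is bounded by $D(y)$ on $[0,1]$. Consequently

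$$D(ry)\le C_d|r|^dD(y)\qquad(|r|\ge1). \tag{4.1}$$

We claim that $D(y)\le\epsilon$ implies $|\langle y,z\rangle|\le C_d\epsilon$. Since $D(\bar x-x)\le\epsilon$, (4.1) bounds $D(2\bar x-2x)$ and $D(\pm y)$ by $C_d\epsilon$. By convexity, $D(\bar x-x\pm y/2)\le C_d\epsilon$. Hence

$$F_h(\bar x+y/2,\bar w)+F_h(\bar x-y/2,\bar w)=\delta_{y/2}h(\bar x)=\delta_{y/2}D(\bar x-x)\le C_d\epsilon .$$

The $\epsilon$-subgradient inequality for $w'$ gives $\pm\langle y,z\rangle/2\le F_h(\bar x\pm y/2,\bar w)+\epsilon$, and the claim follows.

For arbitrary $y\neq0$, put $\sigma=D(y)/\epsilon$. If $\sigma\ge1$, apply the claim to $y/\sigma$. If $\sigma<1$, apply it to $ry$ with $r=\max\{1,(C_d\sigma)^{-1/d}\}$, using (4.1). In either case

$$|\langle y,z\rangle|\le C_d\,\epsilon\,(\sigma+\sigma^{1/d}).$$

For $t\le c_d$ it follows that

$$h^*(w\pm tz)-h^*(w)\mp t\langle x,z\rangle=\sup_y\{\pm t\langle y,z\rangle-D(y)\}\le\epsilon\sup_{\sigma\ge0}\{C_d\,t\,\sigma^{1/d}-\sigma/2\}\le C_d\,\epsilon\,t^{d/(d-1)}.$$

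Adding the two inequalities gives the value of $t$. ∎

## 5. A Lower Bound for All Oracle Methods

We return to (1.6). An *oracle call* at $x$ returns the values and the subdifferentials at $x$ of the squares of the four norms $X,X^*,Y,Y^*$. It may also return the proximal point of $x$ for any positive multiple of these squares. Our upper bound will use values only.

A randomized method *has ratio $\alpha$* on a class of instances if, on each instance, it returns with probability at least $2/3$ a point $x\ne0$ with $\|x\|_Y/\|x\|_X\ge R/\alpha$.

For moduli $\omega_1,\omega_2$, let $\mathcal P_n(\omega_1,\omega_2)$ be the class of pairs of norms on $\mathbb R^n$, each within a factor $2^n$ of $|\cdot|$, such that

$$\omega_X\le3\omega_1,\qquad\omega_{Y^*}\le3\omega_2 .$$

**Lemma 5.1.** *Let $\omega$ be a modulus, $0<u\le1$ and $|v|=1$. Put $s=\omega^{-1}(u)$, $\gamma=\sqrt u/(24s)$ and $\zeta=4u\gamma^2$, and define a norm $M$ by*

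$$M(w)^2=\max\big\{|w|^2,\ (1-\zeta)|w|^2+\gamma^2\langle v,w\rangle^2\big\}.$$

*Then $M$ and its dual $M^*$ coincide with $|\cdot|$ on the cone $K_v=\{x:|\langle v,x\rangle|<2\sqrt u\,|x|\}$. Moreover $M(v)\ge\gamma$, $M^*(v)\le1/\gamma$ and $\omega_{M^*}\le3\omega$.*

*Proof.* Note that $\sqrt\zeta=u/(12s)\le1/2$. On $K_v$ the first term of the maximum is the larger, so $M=|\cdot|$ there. Since $M\ge|\cdot|$, we have $M^*\le|\cdot|$. For $x\in K_v$ also $M^*(x)\ge|x|^2/M(x)=|x|$. The estimates at $v$ follow from $M(w)\ge\gamma|\langle v,w\rangle|$.

The function $M^2-(1-\zeta)|\cdot|^2$ is convex. Hence the gradient of $(M^*)^2/2$ is Lipschitz with constant $1/(1-\zeta)\le4/3$. Also $|y|^2\le(1+\gamma^2)M^*(y)^2$, and $1+\gamma^2\le u/s^2$ because $u\ge2s^2$. For $r\le s$ we obtain

$$\omega_{M^*}(r)\le\tfrac83\,u\,r^2/s^2\le3\omega(r).$$

Next let $S$ be the Hilbert norm with $S(w)^2=(1-\zeta)|w|^2+\gamma^2\langle v,w\rangle^2$. Then $S^2\le M^2\le S^2/(1-\zeta)$, and so $(1-\zeta)(S^*)^2\le(M^*)^2\le(S^*)^2$. The parallelogram law for $S^*$ gives

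$$\omega_{M^*}(r)\le\tfrac83(\zeta+r^2).$$

For $r\ge\sqrt\zeta$ this is at most $\frac{16}3r^2\le3\omega(r)$. For $s\le r\le\sqrt\zeta$, the monotonicity of $\omega_{M^*}(r)/r$ and of $\omega(r)/r$ gives

$$\omega_{M^*}(r)\le\tfrac{16}3\sqrt\zeta\,r\le ur/s\le\omega(r).\qquad∎$$

**Theorem 5.2.** *Let $7\le Q\le e^n$ and $u=(\log Q)/n$. A randomized method that makes at most $Q$ oracle calls and has ratio $\alpha$ on $\mathcal P_n(\omega_1,\omega_2)$ satisfies*

$$\alpha\ge\frac1{576}\cdot\frac u{\omega_1^{-1}(u)\,\omega_2^{-1}(u)} .$$

*Proof.* Apply Lemma 5.1 to $\omega_1$ and $\omega_2$ with the same $v$, and take $X=M_1^*$ and $Y=M_2$. Since $\gamma_i^2\le1/(16u)\le n$, this pair belongs to the class. Its optimal value is at least $M_2(v)/M_1^*(v)\ge\gamma_1\gamma_2$, which is the right side of the asserted inequality.

Fix the random bits of the method and run it with both norms Euclidean. This produces at most $Q+1$ points, counting the output, and they do not depend on $v$. Now choose $v$ uniformly on the unit sphere. A spherical cap at distance $\kappa$ from the origin has normalized measure at most $e^{-n\kappa^2/2}$ [4, Lemma 2.2]. Hence all the nonzero points lie in $K_v$ with probability at least $1-2(Q+1)/Q^2\ge2/3$.

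At $0$ and on the open cone $K_v$, every oracle answer is the Euclidean one. This includes proximal points, because the Euclidean proximal point lies on the ray through the query and satisfies the optimality condition there. On the event above, the run on $(X,Y)$ is therefore the Euclidean run, and its output has $\|x\|_Y=\|x\|_X$. By averaging, for some fixed $v$ this happens with probability at least $2/3$. Hence $\alpha\ge R\ge\gamma_1\gamma_2$. ∎

**Remarks.**

1. The order of the threshold in (H) cannot be lowered. Let $2\le\ell\le n$, $u=\ell/n$ and $s,t\in[u/6,\sqrt{u/2}]$. Take $\omega_1(r)=\min\{6r,ur^2/s^2\}$, define $\omega_2$ likewise with $t$, and let $f=\frac12\|\cdot\|_X^2-\frac12\|\cdot\|_Y^2$ for the instances above. Then $(0,0)$ is $(u,s/3,t/3)$-smooth and violates (1.4) for every $\alpha<u/(576st)$. Yet for every method with $e^\ell$ calls there is a $v$ for which it finds a negative value of $f$ with probability at most $1/3$.
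2. Local optimality gives no bound unless $p=q=2$. Take $\omega_1=2r^p$ and $\omega_2=2r^{q'}$, with $1/q+1/q'=1$ and $p<q$. Fix $n$ and let $u\to0$ in Lemma 5.1. The unit vectors orthogonal to $v$ are local maximizers of (1.6) with value $1$, while $R\to\infty$.

## 6. Some Applications

### 6.1. Application to Concave Programming

For (1.6) we use the following procedure. Keep a point $x\neq0$ and put $\lambda=2\|x\|_Y/\|x\|_X$. Run a trial at $(0,0)$, at level $\epsilon=1$, for

$$g=\tfrac{\lambda^2}2\|\cdot\|_X^2,\qquad h=\tfrac12\|\cdot\|_Y^2 .$$

If it succeeds, replace $x$ by the point found and repeat. Otherwise return $x$. For Hilbert norms the draws are truncated Gaussians, and the trial is a noisy power iteration.

To implement the draws we use the following consequence of the work of Lovász and Vempala [16]. Let $K\subset\mathbb R^n$ be a convex body given by a membership oracle and lying between known concentric balls of radii $r_1<r_2$. Let $V$ be a convex function on $K$, given by its values, with oscillation at most $L$. Then the law with density proportional to $e^{-V}$ on $K$ can be sampled to total variation error $\eta$. The number of oracle calls and arithmetic operations is polynomial in $n$, $\log(r_2/r_1)$, $\log(2+L)$ and $1/\eta$.

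**Theorem 6.1.** *Let $X,Y$ be any norms within a factor $2^n$ of $|\cdot|$, and let $1\le\ell\le n$. There is a trial length $N=O(e^\ell n\log n)$, depending only on $n$ and $\ell$, for which the procedure has ratio*

$$2\cdot10^4\cdot\frac{\ell/n}{\omega_X^{-1}(\ell/n)\ \omega_{Y^*}^{-1}(\ell/n)} .$$

*It can be implemented with $(ne^\ell)^{C_0}$ oracle calls and arithmetic operations, where $C_0\ge1$ is an absolute constant.*

*Proof.* A successful trial finds a point where $g<h$, so it more than doubles $\|x\|_Y/\|x\|_X$. This quotient lies in $[4^{-n},4^n]$. Hence there are at most $4n+1$ trials.

Let $s=\omega_X^{-1}(\ell/n)$, $t=\omega_{Y^*}^{-1}(\ell/n)$ and $\alpha=10^4\ell/(nst)$. By Lemma 4.1(c), hypothesis (H) holds whenever $\alpha\lambda<R$. Since $t\ge1/(6n)$, Theorem 3.4 provides a length $N=O(e^\ell n\log n)$ for which each such trial fails with probability at most $1/(10(4n+1))$. So with probability at least $9/10$ the procedure stops with $\alpha\lambda\ge R$, that is, with $\|x\|_Y/\|x\|_X\ge R/(2\alpha)$.

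There are $O(nN)$ draws, and in each one $r_2/r_1$ and $L$ are at most $e^{O(n)}$. Perform each draw with total variation error a sufficiently small multiple of $1/(nN)$. This lowers the probability of success by at most $1/10$ and gives the stated cost. ∎

Together with Section 5, this determines the best possible ratio.

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Let $\omega_1,\omega_2$ be any moduli, let $n^C\le Q\le e^n$, and put $u=(\log Q)/n$. Let $\alpha^*$ be the infimum of the ratios attained on $\mathcal P_n(\omega_1,\omega_2)$ by randomized methods with at most $Q$ oracle calls. Then*

$$\frac1{576}\cdot\frac u{\omega_1^{-1}(u)\,\omega_2^{-1}(u)}\ \le\ \alpha^*\ \le\ C\,\frac u{\omega_1^{-1}(u)\,\omega_2^{-1}(u)} .$$

*The upper bound is attained by the procedure above, which does not depend on $\omega_1$ or $\omega_2$.*

*Proof.* The lower bound is Theorem 5.2. For the upper bound take $\ell=(\log Q)/(2C_0)$. If $C\ge4C_0$, then $1\le\ell\le n$ and $(ne^\ell)^{C_0}\le Q$.

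For $r=\omega_1^{-1}(u)/(6C_0)$ we have $\omega_X(r)\le3\omega_1(r)\le u/(2C_0)=\ell/n$. Thus $\omega_X^{-1}(\ell/n)\ge\omega_1^{-1}(u)/(6C_0)$, and likewise for $Y^*$. Now apply Theorem 6.1. ∎

Recall that $X$ is smooth of power type $p$ if $\rho_X(r)\le Lr^p$. The norm $Y$ is convex of power type $q$ if and only if $Y^*$ is smooth of power type $q'$, where $1/q+1/q'=1$ [14, Section 1.e]. The cases $p=1$ and $q=\infty$ impose no restriction.

**Corollary 6.3.** *Let $1\le p\le2\le q\le\infty$, $L\ge2$ and $n^C\le Q\le e^n$. Consider the pairs of norms within a factor $2^n$ of $|\cdot|$ that satisfy $\rho_X(r)\le Lr^p$ and $\rho_{Y^*}(r)\le Lr^{q'}$ on $(0,1]$. The best ratio attainable on this class with $Q$ oracle calls is*

$$\Theta\big((n/\log Q)^{1/p-1/q}\big),$$

*with constants depending only on $L$.*

*Proof.* By Lemma 4.1(b), the class contains $\mathcal P_n(2r^p,2r^{q'})$. Theorem 5.2 gives the lower bound, since $1-1/p-1/q'=1/q-1/p$. The same lemma gives $\omega_X^{-1}(u)\ge u^{1/p}/(6L+6)$, and similarly for $Y^*$. Theorem 6.1 with $\ell=(\log Q)/(2C_0)$ gives the upper bound. ∎

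### 6.2. Application to Polynomial Minimization

Every polynomial of even degree $d$ is a difference of convex polynomials of degree at most $d$ [2]. The proximal term makes both components strongly convex. Theorems 3.5 and 4.2 then give the following result, which needs no symmetry or homogeneity.

**Corollary 6.4.** *Let $f=g-h$ be bounded below, where $g,h$ are strongly convex polynomials of degree at most $d$. Let $1\le\ell\le n$ and $0<\eta<1$. For a suitable $N$, Algorithm 2.3 makes at most*

$$C_d\,\frac\Delta{\epsilon_0}\,e^\ell\Big(n\log n+\log\frac\Delta{\eta\epsilon_0}\Big)$$

*draws. With probability at least $1-\eta$, its output satisfies (3.7), and (1.4) for every $\epsilon\ge\epsilon_0$, with*

$$\alpha=C_d\,(n/\ell)^{1/2-1/d}.$$

## 7. Conclusion

Random choices of $\epsilon$-subgradients take the DC proximal point algorithm from $\epsilon$-criticality to a dilated form of the global optimality condition. The dilation is controlled by finite second differences of $g$ and $h^*$. For norm maximization in the oracle model, the resulting ratio is optimal up to an absolute constant, and it depends on the two moduli only through the single scale $(\log Q)/n$.

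We have not optimized the constants, and we make no claim about practical speed. The lower bound concerns classes of norms given by oracles. It does not exclude better ratios for particular explicit families, including the polynomials of Section 6.2. We also do not know whether the factor $n$ in the length of a trial can be replaced by a power of $\log n$, as in the linear power method.
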